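# Maximum flows and minimum cuts from Sinkhorn's method on infeasible dynamic flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haasler, Ringh, Chen and Karlsson solve dynamic network flow problems by a multi-marginal Sinkhorn scheme that visits the marginals in chronological order. We ask what this scheme computes when the demand cannot be met. For one commodity, or several commodities with a common source, we show that it always converges. The limit solves the regularized problem with supplies and capacities multiplied by factors that do not depend on the costs, and the rate in relative entropy is $O(1/k)$, which is sharp. The unmodified scheme also finds the largest fraction of the demand that can be served, and a cut that proves this fraction optimal. With one sink, zero costs, $n$ edges and horizon $T$, it yields a feasible flow and a cut within a factor $e^\delta$ of each other after $O(T\delta^{-2}\log n)$ sweeps, whatever the capacities. Examples show that neither the order of the updates nor the common source can be dispensed with.

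*Key words:* Multi-marginal optimal transport; Dynamic network flow; Sinkhorn's method; Infeasibility; Minimum cut

## 1. Introduction.

In traffic routing and evacuation planning, one often fixes a time horizon without knowing whether the network can carry the demand within it. If it cannot, one would like to know how much can be carried and which edges are responsible. Haasler, Ringh, Chen and Karlsson [12] write dynamic flow problems as multi-marginal optimal transport problems with one marginal per time step, and solve them by Sinkhorn iterations. Their convergence result assumes feasibility. The iterations can still be run on an overloaded network, where they become coordinate ascent on an unbounded dual.

For two marginals, the infeasible case is well understood. The iterates alternate between two limits [10, 11], each solving a problem with modified marginals [1, 5], and these limits reveal Hall blockers [13]. For feasible two-marginal problems, Wang [18] recently established the sharp rate $O(1/k)$. The infeasible theory rests on the fact that two alternating projections minimize a divergence between the two constraint sets. For three or more sets there is in general no such variational principle, even for Euclidean projections [4]. With more than two inconsistent marginals we know of convergence only in special cases, such as the $2\times2\times2$ tables of [3].

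In this paper we settle the infeasible single-commodity case for any number of marginals, with capacity constraints. Theorem 1 shows that the scheme of [12] converges at rate $O(1/k)$ and identifies its limit. Theorem 2 extracts an exactly feasible flow and a nearly optimal cut after any number of sweeps. Both results rely on the chronological order of the updates, which is used in [12] to save matrix-vector products. In this order, a full sweep increases the dual objective of a different, feasible problem, although a single update may decrease it.

Several ingredients come from earlier work. The factors that define the feasible problem are a multi-terminal version of the thin flow labels of Koch and Skutella [15]. Dual objectives serve as potentials for fluid queueing networks in [9] and, above capacity, in [17]. Our potential is an entropic, discrete-time counterpart of theirs. Deriving a rate from an error bound follows Luo and Tseng [16]. Level sets of multiplicative weights certify approximate bipartite matchings in [2], and approximation algorithms designed for maximum flow in shallow networks go back to [8].

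Section 2 recalls the model and the scheme. Section 3 constructs the modified problem, and Section 4 contains the main results. Section 5 gives examples that delimit them.

## 2. Background.

For $x\ge0$ and $y>0$ let $H(x|y)=x\log(x/y)-x+y$, and for vectors sum this over the entries. The inequality $\log s\le s-1$ gives

$$(\sqrt x-\sqrt y)^2\le H(x|y)\le (x-y)^2/y. \tag{1}$$

We write $d(S)=\sum_{v\in S}d_v$.

### 2.1. The regularized dynamic flow problem.

Consider a network with $n$ edges and a horizon $T\ge2$. As in [12], flow occupies one edge in each time step, and supplies and demands are placed on edges. A *state* is a pair of a time and an edge. For a state $v$, let $d_v$ be the supply if the time is $1$, the demand if the time is $T$, and the capacity otherwise.

A *path* $p=(p_1,\dots,p_T)$ is a sequence of states with $d_{p_t}>0$, one for each time, in which each edge leads to the next. We assume that every positive supply and demand lies on a path, since otherwise the scheme divides by zero. States on no path are discarded.

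This gives a layered directed graph on $V=V_1\cup\dots\cup V_T$, with sources $V_1$, sinks $V_T$ and inner states $I=V\setminus(V_1\cup V_T)$. Let $\mathcal P$ be the set of all its paths from $V_1$ to $V_T$. We assume $|\mathcal P|\ge2$ and $d(V_1)=d(V_T)=m$.

A *flow* is a vector $M\in\mathbb R_+^{\mathcal P}$, and its marginals are $M(v)=\sum_{p\ni v}M_p$. Let $K_p$ be proportional to $\exp(-c_p/\epsilon)$, where $c_p$ is the cost of $p$, and normalize so that $\sum_pK_p=m$. The entropy-regularized problem of [12, Section 4.2] is equivalent to

$$
\mathrm P(d):\qquad \min_{M\ge 0}\ H(M|K)\quad\text{subject to}\quad M(v)=d_v\ \ (v\notin I),\qquad M(v)\le d_v\ \ (v\in I).
$$

Our proofs apply to any layered graph and any positive weights $K_p$.

Let $\rho^*$ be the largest $\rho$ for which some flow satisfies

$$M(w)=\rho\, d_w\quad(w\in V_T),\qquad M(v)\le d_v\quad (v\notin V_T). \tag{2}$$

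Then $0<\rho^*\le1$, and $\mathrm P(d)$ is feasible exactly when $\rho^*=1$. A *cut* is a pair $(X,W)$, with $X\subseteq V\setminus V_T$ and $\emptyset\ne W\subseteq V_T$, such that every path ending in $W$ meets $X$. Every cut satisfies $\rho^*\le d(X)/d(W)$. With one sink, $\rho^*m$ is the value of a maximum flow over time and $X$ is a cut in the usual sense.

### 2.2. The Sinkhorn sweep.

Algorithm 1 of [12] maintains scalings $u_v>0$ and the flow $M_p=K_p\prod_{v\in p}u_v$. We start from $u^0\equiv1$. Sweep $k$ visits $t=1,\dots,T$ in this order. For each $v\in V_t$ it computes the current marginal $a_v^k$ and sets

$$u_v^k=u_v^{k-1}\,\frac{d_v}{a^k_v}\quad(v\notin I),\qquad u_v^k=\min\Big(1,\ u_v^{k-1}\,\frac{d_v}{a^k_v}\Big)\quad(v\in I).$$

The normalization of $K$ only changes the source scalings by a common factor.

Let $M^{k,t}$ be the flow after step $t$ of sweep $k$, and let $M^k=M^{k,T}$ and $M^0=K$. Every $M^k$ has mass $m$. The marginal at $v$ just after its update is $b_v^k=a_v^ku_v^k/u_v^{k-1}$. Since the inner scalings never exceed $1$, for every $v$

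$$\text{either}\quad b^k_v=d_v,\qquad\text{or}\quad v\in I,\ \ u_v^k=1\ \text{ and }\ a_v^k\le b_v^k<d_v. \tag{3}$$

## 3. The dilated flow problem.

In this section we construct the problem that the scheme turns out to solve. A *labeling* assigns positive numbers $\theta_v^-,\theta_v^+$ to each state so that

$$\theta_v^-=1\ \ (v\in V_1),\qquad \theta_v^+=1\ \ (v\in V_T),\qquad \theta_v^-\le\theta_v^+\ \ (v\in I),\qquad \theta_w^-\le\theta_v^+\ \text{ for each arc } v\to w .$$

A path is *tight* if the last inequality is an equality on all its arcs. The *dilated data* are $d_v^\theta=\theta_v^+d_v$. Note that dilation leaves the demands unchanged.

**Proposition 1.** *There is a labeling $\theta$, independent of $K$, with $\theta_w^-=\min_{v\to w}\theta_v^+$ for $w\notin V_1$ and with the following properties.*

1. *$\mathrm P(d^\theta)$ is feasible. If $\mathrm P(d)$ is feasible, then $\theta\equiv1$.*
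2. *We have $\sum_v d_v^\theta\log(\theta_v^+/\theta_v^-)=0$. Every feasible flow $N$ of $\mathrm P(d^\theta)$ has $N(v)=d_v^\theta$ whenever $\theta_v^-\ne\theta_v^+$.*
3. *We have $\max_{v\notin V_T}\theta_v^+=\max_{w\in V_T}\theta_w^-=1/\rho^*$. The sets*
$$X^*=\{v\in V_1:\theta_v^+=1/\rho^*\}\cup\{v\in I:\theta_v^-<\theta_v^+=1/\rho^*\},\qquad W^*=\{w\in V_T:\theta_w^-=1/\rho^*\}$$
*form a cut with $d(X^*)/d(W^*)=\rho^*$.*

*Proof:* Consider the flows $F$ with $F(w)=d_w$ on $V_T$, and call $\gamma_v=F(v)/d_v$ the load of $v\notin V_T$. These flows form a nonempty compact set. Choose $F$ so that its loads, sorted in decreasing order, are lexicographically smallest. Complete the prescribed labels by

$$\theta_v^+=\gamma_v\ \ (v\in V_1),\qquad \theta_w^-=\min_{v\to w}\theta_v^+\ \ (w\notin V_1),\qquad \theta_v^+=\max(\theta_v^-,\gamma_v)\ \ (v\in I).$$

Thus $\theta_w^-$ is the minimum, over partial paths from $V_1$ to $w$, of the largest load before $w$.

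Let $F_p>0$, let $t<T$, and put $g=\max_{s\le t}\gamma_{p_s}>0$. We claim that $\theta^-_{p_{t+1}}=g$. If not, there is a path $q$ that agrees with $p$ from $p_{t+1}$ on and whose earlier loads are all below $g$. Move a small amount of flow from $p$ to $q$. The loads that increase stay below $g$, those above $g$ do not change, and at least one load equal to $g$ decreases. This contradicts the choice of $F$ and proves the claim. Since $\theta^-_{p_{t+1}}\le\theta^+_{p_t}\le g$, every path used by $F$ is tight.

If a source had load zero, we could follow a path from it to the first state $w$ with $F(w)>0$. Then $\theta_w^-=0$, contradicting the claim for a used path through $w$. Hence all labels are positive, and $\theta$ is a labeling.

By construction, $F$ is feasible for $\mathrm P(d^\theta)$. If $\mathrm P(d)$ is feasible, all loads are at most $1$. The source loads then equal $1$, because $d(V_1)=m$, and so $\theta\equiv1$. This proves part 1.

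For every path,

$$\sum_{v\in p}\log\frac{\theta_v^+}{\theta_v^-}=\sum_{t<T}\log\frac{\theta^+_{p_t}}{\theta^-_{p_{t+1}}}\ge0,$$

with equality if $p$ is tight. Hence $\sum_vN(v)\log(\theta_v^+/\theta_v^-)\ge0$ for every flow $N$, with equality for $F$. Since $F(v)=d_v^\theta$ whenever $\theta_v^-\neq\theta_v^+$, the identity in part 2 follows. For feasible $N$, subtraction gives $\sum_{v\in I}(d_v^\theta-N(v))\log(\theta_v^+/\theta_v^-)\le0$. All terms are nonnegative, so they vanish. This proves part 2.

Finally, $F$ minimizes the largest load, so this load is $1/\rho^*$. The first maximum in part 3 equals it by construction. So does the second, by the claim applied to a used path through a state of largest load. On a path ending in $W^*$ we have $\theta^+_{p_{T-1}}=1/\rho^*$, and the first state with $\theta^+=1/\rho^*$ lies in $X^*$. So $(X^*,W^*)$ is a cut.

Along a tight path the labels are nondecreasing from $\theta^+_{p_1}$ to $\theta^-_{p_T}$. Such a path meets $X^*$ once if it ends in $W^*$, and otherwise not at all. Therefore $d(W^*)=\sum_{v\in X^*}F(v)=d(X^*)/\rho^*$. ∎

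## 4. Sinkhorn's method without feasibility.

### 4.1. The effect of one sweep.

The order of the updates enters through the following lemma, which holds for every labeling. Define

$$G_k=\sum_{t<T}\sum_pM_p^{k,t}\big(\theta^+_{p_t}-\theta^-_{p_{t+1}}\big),\qquad \Delta_k=G_k+\sum_vH\big(\theta_v^+b_v^k\,\big|\,\theta_v^-a_v^k\big).$$

All terms in these sums are nonnegative.

**Lemma 1.** *For every labeling $\theta$ and every $k\ge1$,*

$$\sum_vd_v\theta_v^+\log\frac{\theta_v^+u_v^k}{\theta_v^-u_v^{k-1}}\ \ge\ \Delta_k, \tag{4}$$

$$\sum_vd_v\Big(\theta_v^+-\theta_v^-\frac{u_v^{k-1}}{u_v^k}\Big)\ \ge\ 0. \tag{5}$$

*Proof:* We omit the index $k$ on $a$ and $b$. Layer $t+1$ is updated directly after layer $t$, so $M^{k,t}$ has marginals $b$ on $V_t$ and $a$ on $V_{t+1}$. Moreover, $\sum_{V_1}\theta_v^-a_v=m=\sum_{V_T}\theta_v^+b_v$. Hence

$$G_k=\sum_v(\theta_v^+b_v-\theta_v^-a_v).$$

Put $r_v=\theta_v^+b_v/(\theta_v^-a_v)=\theta_v^+u_v^k/(\theta_v^-u_v^{k-1})$. By (3), either $b_v=d_v$, or $b_v<d_v$ and $r_v\ge1$. In both cases

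$$d_v\theta_v^+\log r_v\ \ge\ b_v\theta_v^+\log r_v=H(\theta_v^+b_v|\theta_v^-a_v)+\theta_v^+b_v-\theta_v^-a_v,$$

$$d_v\theta_v^+(1-1/r_v)\ \ge\ b_v\theta_v^+(1-1/r_v)=\theta_v^+b_v-\theta_v^-a_v .$$

Summing over $v$ gives (4) and (5). ∎

Now take $\theta$ from Proposition 1. For a feasible flow $N$ of $\mathrm P(d^\theta)$, let

$$E_k(N)=H(N|M^k)+\sum_{v\in I}\big(d_v^\theta-N(v)\big)\log\frac1{u_v^k}.$$

This is the duality gap of $(N,u^k)$ in the dilated problem, and both of its terms are nonnegative.

**Lemma 2.** *The difference $E_k(N)-H(N|K)$ does not depend on $N$, and $E_{k-1}(N)-E_k(N)\ge\Delta_k$.*

*Proof:* Since $M^k$ and $K$ have the same mass, $H(N|M^k)=H(N|K)-\sum_vN(v)\log u_v^k$. As $N(v)=d_v^\theta$ outside $I$, we obtain

$$E_k(N)=H(N|K)-\sum_vd_v^\theta\log u_v^k .$$

By part 2 of Proposition 1, $E_{k-1}(N)-E_k(N)$ equals the left side of (4). ∎

**Remark 1.** For $T=2$, this is a decrement estimate of the kind sought in [13, Remark 2.15].

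### 4.2. Convergence.

**Theorem 1.** *Let $\theta$ be as in Proposition 1, and let $M^*$ be the unique solution of $\mathrm P(d^\theta)$. Whether or not $\mathrm P(d)$ is feasible, the scheme run with the data $d$ satisfies*

$$H(M^*|M^k)=O(1/k),\qquad M_p^{k,t}\to \frac{M_p^*}{\theta^+_{p_t}},\qquad \frac{u_v^k}{u_v^{k-1}}\to\frac{\theta_v^-}{\theta_v^+}$$

*for all $p$, $t$ and $v$. In particular, $\min_{w\in V_T}a_w^k/d_w\to\rho^*$, and $\rho^*M^*$ satisfies (2) with $\rho=\rho^*$.*

*Proof:* Constants in this proof may depend on the instance. Put $e_k=E_k(M^*)$. By Lemma 2, $e_k$ is nonincreasing and $\sum_k\Delta_k\le e_0$, so $\Delta_k\to0$.

*Step 1: near feasibility.* Let $N_p^{t}=\theta^+_{p_t}M_p^{k,t}$, so that $N^T=M^k$. For $t<T$ let $\tilde N^t_p=\theta^-_{p_{t+1}}M_p^{k,t}$. Taking square roots entrywise and using $(\sqrt x-\sqrt y)^2\le|x-y|$, we get

$$\big\|\sqrt{N^t}-\sqrt{\tilde N^t}\big\|_2^2\le\sum_pM_p^{k,t}\big(\theta^+_{p_t}-\theta^-_{p_{t+1}}\big).$$

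The flows $\tilde N^t$ and $N^{t+1}$ are proportional on the paths through each $v\in V_{t+1}$, so

$$\big\|\sqrt{\tilde N^t}-\sqrt{N^{t+1}}\big\|_2^2=\sum_{v\in V_{t+1}}\Big(\sqrt{\theta_v^-a_v^k}-\sqrt{\theta_v^+b_v^k}\Big)^2 .$$

By (1), these $2(T-1)$ squared distances add up to at most $\Delta_k$. The triangle and Cauchy–Schwarz inequalities give $\|\sqrt{N^t}-\sqrt{M^k}\|_2^2\le2T\Delta_k$. Since $M^k$ has mass $m$ and $\Delta_k$ is bounded, there is a constant $C_1$ with

$$\|N^t-M^k\|_1\le\xi_k:=C_1\sqrt{\Delta_k}\quad\text{for all }t,\qquad\text{hence}\qquad |M^k(v)-\theta_v^+b_v^k|\le\xi_k\quad\text{for all }v. \tag{6}$$

*Step 2: an error bound.* For $A\subseteq V$ and $Z\subseteq\mathcal P$, consider the linear system

$$S(A,Z):\qquad N\ge0,\qquad N(v)\le d_v^\theta\ \ (v\in V),\qquad N(v)=d_v^\theta\ \ (v\in A),\qquad N_p=0\ \ (p\in Z).$$

Hoffman's theorem [14] states that the distance from a point to the solution set of a consistent linear system is at most a constant, depending on the system, times the largest violation. An inconsistent system stays inconsistent under small perturbations of its right-hand side, by Farkas' lemma. There are finitely many systems $S(A,Z)$. Hence there are $h\ge2$ and $\bar\xi>0$ such that any flow violating one of them by at most $\xi\le\bar\xi$ is within $h\xi$, in the maximum norm, of a solution of that system.

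Take $k$ so large that $h^{|\mathcal P|}\xi_k\le\bar\xi$. Choose $j\in\{0,\dots,|\mathcal P|\}$ such that no entry of $M^k$ lies in $(h^j\xi_k,h^{j+1}\xi_k]$, and let

$$A=\{v:b_v^k=d_v\},\qquad Z=\{p:M_p^k\le h^j\xi_k\}.$$

By (3) and (6), $M^k$ violates $S(A,Z)$ by at most $h^j\xi_k$. So this system has a solution $N$ with $\|N-M^k\|_\infty\le h^{j+1}\xi_k$.

By (3), $A$ contains the sources, the sinks and all inner states with $u_v^k<1$. Thus $N$ is feasible for $\mathrm P(d^\theta)$ and $E_k(N)=H(N|M^k)$. For $p\in Z$ we have $H(N_p|M_p^k)=M_p^k=|N_p-M_p^k|$. For $p\notin Z$ we have $|N_p-M_p^k|<M_p^k$, and (1) gives $H(N_p|M_p^k)\le|N_p-M_p^k|$. By Lemma 2 and the optimality of $M^*$,

$$e_k\le E_k(N)\le|\mathcal P|\,h^{|\mathcal P|+1}\xi_k .$$

Therefore $e_k^2\le C_2\Delta_k\le C_2(e_{k-1}-e_k)$ for all large $k$.

*Step 3: the limits.* Suppose that all $e_k$ are positive, since otherwise $e_k=0$ eventually. Treating the cases $e_k\ge e_{k-1}/2$ and $e_k<e_{k-1}/2$ separately, we find for large $k$ that

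$$\frac1{e_k}-\frac1{e_{k-1}}\ge\min\Big(\frac1{2C_2},\frac1{e_0}\Big).$$

Hence $H(M^*|M^k)\le e_k=O(1/k)$. Together with (1) and (6), this gives the limit of $M^{k,t}$ and shows that $\theta_v^+b_v^k\to M^*(v)$. Since $\Delta_k\to0$, also $\theta_v^-a_v^k\to M^*(v)$.

If $M^*(v)>0$, then $u_v^k/u_v^{k-1}=b_v^k/a_v^k\to\theta_v^-/\theta_v^+$. If $M^*(v)=0$, then $u_v^k=1$ eventually by (3), and $\theta_v^-=\theta_v^+$ by part 2 of Proposition 1. The last assertions of the theorem follow from part 3. ∎

**Remark 2.** The limits of $u_v^k/u_v^{k-1}$ determine the labels through $\theta_w^-=\min_{v\to w}\theta_v^+$. So the labeling of Proposition 1 is unique, and the scalings reveal the optimal cut $(X^*,W^*)$. The proof uses only that $u^0>0$, that $u^0\le1$ on $I$, and that $M^0$ has mass $m$. This holds after one sweep from any positive start, so the limit does not depend on the initialization.

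**Remark 3.** The rate cannot be improved, by a standard example (see, e.g., [6]). Take $T=2$, unit marginals, and $K$ proportional to $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. Then $M^*$ is the identity matrix and $H(M^*|M^k)\ge M^k_{12}=1/(2k+1)$.

### 4.3. Flows and cuts after finitely many sweeps.

The constant in Theorem 1 depends on the instance. For the value $\rho^*$ there is an explicit bound that involves no capacities. Let

$$\kappa=\log\frac{m}{\min_pK_p},\qquad \omega=\frac m{\min_{w\in V_T}d_w},\qquad \rho_k=\min_{w\in V_T}\,(u_w^k)^{-1/k}.$$

For edge costs in $[0,c_{\max}]$ we have $0<\kappa\le T(\log n+c_{\max}/\epsilon)$. With one sink, $\omega=1$.

**Theorem 2.** *For every $k\ge1$, the first $k$ sweeps yield a flow satisfying (2) with $\rho=\rho_k$, and the scalings $u^k$ yield a cut $(X,W)$, such that*

$$\rho_k\ \le\ \rho^*\ \le\ \frac{d(X)}{d(W)}\ \le\ \rho_k\exp\Big(\frac\kappa k+2\sqrt{\frac{\omega\kappa}k}\Big).$$

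*In particular, for $0<\delta\le1$ and $k\ge6\omega\kappa/\delta^2$, both are optimal within a factor $e^\delta$.*

*Proof:* Let $\lambda_v=-\frac1k\log u_v^k$, which is nonnegative on $I$. The inequality of arithmetic and geometric means gives

$$\frac1k\sum_{j=1}^k\frac{a_v^j}{b_v^j}=\frac1k\sum_{j=1}^k\frac{u_v^{j-1}}{u_v^j}\ \ge\ e^{\lambda_v}. \tag{7}$$

*The flow.* For an arc $v\to w$ with $v\in V_t$, let $f_{vw}$ be the average over $j=1,\dots,k$ of the mass that $M^{j,t}$ sends along this arc. The inflow and outflow of $f$ at a state are the averages $\bar a_v$ and $\bar b_v$ of $a_v^j$ and $b_v^j$, and $\bar b_v\le d_v$. By (3), $a_v^j-b_v^j\ge d_v(a_v^j/b_v^j-1)$. With (7) this gives

$$\bar a_v-\bar b_v\ge d_v(e^{\lambda_v}-1).$$

So every inner state receives at least what it sends, and every sink receives $\bar a_w\ge d_we^{\lambda_w}\ge\rho_kd_w$.

Now go backward through the layers. Scale down the arcs entering each sink until its inflow is $\rho_kd_w$, and those entering each inner state until its inflow equals its current outflow. The result is a conserved arc flow bounded by $f$. Any path decomposition of it satisfies (2) with $\rho=\rho_k$.

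*The cut.* Let $\psi_v^+$ be the smallest sum of $\lambda$ along a partial path from $V_1$ to $v$, including $v$, and let $\psi_v^-=\psi_v^+-\lambda_v$. Then $\psi_w^-\le\psi_v^+$ for each arc $v\to w$. Put $\eta=\kappa/k$. From $M_p^k\le m$ we get $\sum_{v\in p}\lambda_v\ge-\eta$ for every path, and so

$$\psi_w^+\ge-\eta\qquad(w\in V_T). \tag{8}$$

For $s\in\mathbb R$ define

$$X_s=\{v\in V_1:\psi_v^+\ge s\}\cup\{v\in I:\psi_v^-<s\le\psi_v^+\},\qquad W_s=\{w\in V_T:\psi_w^-\ge s\}.$$

On a path ending in $W_s$, the first state with $\psi^+\ge s$ lies in $X_s$. Hence $(X_s,W_s)$ is a cut whenever $W_s\neq\emptyset$.

Fix $\tau\in\mathbb R$. Set $\theta_v^\pm=\exp\min(\psi_v^\pm,\tau)$, except for the labels that are prescribed to be $1$. This is a labeling. Since (5) holds for all labelings, we may apply it to this one in each of the sweeps $1,\dots,k$. Averaging and using (7) gives

$$\sum_{v\notin V_T}d_v\big(\theta_v^-e^{\lambda_v}-\theta_v^+\big)\ \le\ \sum_{w\in V_T}d_w\big(1-\theta_w^-e^{\lambda_w}\big). \tag{9}$$

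For $v\notin V_T$, let $z_v$ be the length of $\{s\ge\tau:v\in X_s\}$. Thus $z_v=0$ if $\psi_v^+\le\tau$, $z_v=\lambda_v$ if $v\in I$ and $\psi_v^->\tau$, and $z_v=\psi_v^+-\tau$ otherwise. In each case

$$\theta_v^-e^{\lambda_v}-\theta_v^+=e^\tau(e^{z_v}-1)\ge e^\tau z_v .$$

For a sink $w$, let $z_w=\max(\psi_w^--\tau,0)$, which is the length of $\{s\ge\tau:w\in W_s\}$. By (8),

$$1-\theta_w^-e^{\lambda_w}=1-e^{\psi_w^+-z_w}\le z_w+\eta .$$

Inserting both estimates in (9), we obtain

$$e^\tau\int_\tau^\infty d(X_s)\,ds\ \le\ J+m\eta,\qquad\text{where } J=\int_\tau^\infty d(W_s)\,ds .$$

Choose $\tau=-\log\rho_k-\eta-\sqrt{\omega\eta}$. Some sink has $\lambda_w=\log\rho_k$, and for this sink (8) gives $z_w\ge\sqrt{\omega\eta}$. Thus $J\ge(m/\omega)\sqrt{\omega\eta}>0$, so that $m\eta\le\sqrt{\omega\eta}\,J$. Consequently, some $s\ge\tau$ with $W_s\ne\emptyset$ satisfies

$$\frac{d(X_s)}{d(W_s)}\le e^{-\tau}\big(1+\sqrt{\omega\eta}\big)\le\rho_k\,e^{\eta+2\sqrt{\omega\eta}} .$$

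The final assertion follows from $\omega\ge1$ and $1/6+2/\sqrt6<1$. ∎

**Remark 4.** No paths need to be enumerated. The arc masses that define $f$ are bi-marginal projections, available from the forward and backward vectors that Algorithm 1 of [12] already stores. The best cut $(X_s,W_s)$ is found by one shortest path computation and one sort. With one sink and zero costs, $\lceil6T\delta^{-2}\log n\rceil$ sweeps suffice. This has the same dependence on $\delta$ and $n$ as the $\ell_1$ bound for feasible two-marginal scaling in [7].

### 4.4. Commodities with a common source.

Algorithm 2 of [12] treats several commodities, each with its own finite edge costs. It updates the source scalings of every commodity, then the shared capacity scalings in chronological order, and then the sink scalings of every commodity. We start it with all scalings equal to one, except that those belonging to zero supplies or demands are zero.

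**Corollary 1.** *If all commodities start on the same edge, then Theorems 1 and 2 hold for Algorithm 2 of [12]. Here the sinks are the pairs of a commodity and an edge with positive demand, and $K$ is the flow after the first source update. The limit solves the regularized multi-commodity problem with the given supplies and demands and with dilated capacities.*

*Proof:* Give the sink $(\ell,i)$ the incoming arcs of edge $i$ at time $T$, and use one source with supply $m$. The paths of this layered graph correspond exactly to the pairs of a commodity and one of its paths, and all have positive weight.

After each sink update, the mass of every commodity equals its supply. So all source updates after the first change nothing, and Algorithm 2 is the sweep of Section 2.2. The first source update multiplies the weights of each commodity by a constant, which changes the objective by a constant on the feasible set. Finally, the only source has load $1$, so its supply is not dilated. ∎

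This covers the grid experiment in [12, Section 5.1]. By symmetry, the corollary also applies to commodities with a common destination if time, and with it the order of the updates, is reversed.

## 5. Examples.

### 5.1. The order of the updates.

Let $T=5$ and $m=15$. Two routes leave one source edge, use separate edges at times 2 and 3, share an edge of capacity $6$ at time 4, and end on one sink edge. The first route has capacity $2$ at time 2, and the second has capacity $2$ at time 3. The other two capacities are $15$. The maximum flow has value $4$.

Take $K=(5,10)$. The chronological sweep produces

$$(5,10)\to(2,10)\to(2,2)\to(7.5,\,7.5),$$

and $4$ units arrive in this and every later sweep. If the layers are instead updated in the order $1,2,4,3,5$, every sweep produces

$$(5,10)\to(2,10)\to(1,5)\to(1,2)\to(5,10).$$

Only $3$ units arrive, and $\rho_k=3/15<\rho^*$ for all $k$. So Theorems 1 and 2 fail for this order.

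The same network shows that cost is minimized only within the dilated capacities. If the shared capacity is lowered to $1$, then $M^*=(7.5,7.5)$ for all costs. Thus $\rho^*M^*$ is a maximum flow, but it need not be a cheapest one.

### 5.2. Two commodities with different sources.

**Proposition 2.** *There is an instance with two commodities, $T=5$ and zero costs on which the flows $M^k$ of Algorithm 2 of [12] do not converge.*

*Proof:* Let $B=1000$. Paths $1,\dots,4$ belong to the first commodity and paths $5,\dots,8$ to the second. Each entry of the following table is an edge, given by the set of paths that use it and its supply, capacity or demand.

| Time | Edges |
|---|---|
| 1 | $\{1,2,3\}:B^2,\quad \{4\}:B^{-6},\quad \{5,6\}:1,\quad \{7\}:1,\quad \{8\}:1$ |
| 3 | $\{1\}:B^{-12},\quad \{2,5\}:B^{-3},\quad \{3,7\}:B^{-3},\quad \{4,6\}:B^{-6},\quad \{8\}:B^{-2}$ |
| 5 | $\{1,4\}:B^4,\quad \{2\}:1,\quad \{3\}:1,\quad \{5,8\}:B,\quad \{6,7\}:B^{-2}$ |

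These edges are vertex-disjoint, and each path has private connecting edges at times 2 and 4. No middle edge carries two paths of the same commodity, so neither commodity has any other path.

To balance supply and demand, add an isolated path for each commodity, with demand $1$ and the missing supply. Give all remaining inner edges the total supply as capacity. Their scalings then stay equal to $1$, and the isolated paths do not interact with the others.

At the start of every sweep $M_2=M_3=1$. Put

$$x=M_1,\qquad y=\frac{M_6}{M_5},\qquad \alpha=\frac{B^2}{2+x},\qquad q=\frac{1+y}{B^6y}.$$

After the source update, the eight masses are $\big(\alpha x,\ \alpha,\ \alpha,\ B^{-6},\ \tfrac1{1+y},\ \tfrac y{1+y},\ 1,\ 1\big)$. Suppose that $x\ge1/(4B)$ and $y\le1$. Then every middle edge carries at least its capacity, and is therefore scaled exactly to capacity. In units of $B^{-3}$, this leaves

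$$M_1=B^{-9},\quad M_4=\frac{B^{-3}q}{1+q},\quad M_5=\frac1{1+\alpha+\alpha y},\quad M_6=\frac{B^{-3}}{1+q},\quad M_7=\frac1{1+\alpha},\quad M_8=B .$$

The sink update gives the next values

$$x'=B^4y\cdot\frac1{y+(1+y)/(1+q)},\qquad y'=B^{-5}(1+\alpha)^2\cdot\frac{1+(\alpha y+B^{-1})/(1+\alpha)}{1+q+(1+\alpha)B^{-3}} . \tag{10}$$

Define the intervals

$$\mathcal X_0=\Big[\frac1{4B},\frac4B\Big],\quad \mathcal X_1=\Big[\frac{B^3}{16},B^4\Big],\quad \mathcal Y_0=\Big[\frac1{2B^5},\frac2{B^5}\Big],\quad \mathcal Y_1=\Big[\frac1{8B},\frac1{2B}\Big].$$

For $y\in\mathcal Y_0\cup\mathcal Y_1$ we have $y\le1/B$ and $q\le3/B$. Since also $1+\alpha\le B^2$, both fractions in (10) lie in $[0.99,1.01]$. Moreover, $1+\alpha\in[0.49B^2,0.51B^2]$ for $x\in\mathcal X_0$, and $1+\alpha\in[1,1.016]$ for $x\in\mathcal X_1$. Hence a sweep maps

$$\mathcal X_i\times\mathcal Y_j\ \text{ into }\ \mathcal X_j\times\mathcal Y_{1-i}\qquad(i,j\in\{0,1\}).$$

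From the initial values $x=y=1$, formula (10) gives $x'$ and $y'$ within one percent of $B^4/3$ and $2/(9B)$, so $(x',y')\in\mathcal X_1\times\mathcal Y_1$. The iterates then visit the four boxes cyclically, and $M_1^k$ lies in each of the disjoint intervals $\mathcal X_0$ and $\mathcal X_1$ infinitely often. ∎

## 6. Conclusion.

For one commodity, or commodities with a common source, the Sinkhorn scheme of [12] can be run without knowing whether the horizon is long enough. If it is, the scheme solves the regularized problem. If it is not, the scheme solves a dilated problem, finds the largest fraction of the demand that can be served, and locates a cut responsible for the shortfall. With different sources, already two commodities can make it oscillate. We do not know whether the factor $\omega$ in Theorem 2 is needed when there are several sinks.
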